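# CHECKING BAYESIAN CONSISTENCY $k$ PARAMETER VALUES AT A TIME: COUNTEREXAMPLES AND A SHARP BOUND FOR POISSON OBSERVATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a denumerable parameter set and locally equivalent laws, consistency of the Bayesian estimate is decided by pairs of parameter values. We examine what remains of this when the parameter ranges over an interval. We construct two Poisson models, with intensity ratios as close to 1 as desired, that give the same experiment on every pair of parameter values. Under the uniform prior, one is consistent at every exposure and the other at none. If two Poisson models with intensity ratios at most $R$ agree on all sets of $k\ge3$ values, their critical exposures differ by at most an explicit factor $c_k(R)$. This factor is attained for every such $k$ and every $R>1$. Without a bound on the ratios, or for diffusion-type observations with feedback, no fixed $k$ suffices.

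## 1. INTRODUCTION

Anyone who plans a long series of measurements would like to know beforehand whether they will reveal the quantity of interest. In the Bayesian approach the formal answer goes back to Doob (1949): the posterior mean converges to the parameter exactly when the parameter is a function of the whole record of observations. This property is seldom visible in the description of a system, so one looks for criteria that can be computed from drifts and intensities.

For finite parameter sets such conditions were given by Baram and Sandell (1978). Yashin (1981, 1983) settled the denumerable case. If the laws of the observations are equivalent on bounded time intervals, the estimate is strongly consistent if and only if these laws are pairwise singular on the whole time axis. The results of Kabanov et al. (1978) turn singularity into the divergence of a predictable process, so consistency can be checked two parameter values at a time.

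For a parameter in an interval, Yashin (1983, Section 9) assumes instead that mixtures over disjoint parameter sets are singular. This assumption involves a continuum of values at once, and it is not translated into predictable characteristics. The present paper asks how far such a translation is possible.

Pairwise singularity alone is known to be too weak. The various notions of orthogonality for families of measures are studied by Mauldin et al. (1983). The multiplicative chaos of Kahane (1985), read as a random shift (Shamov 2016), provides pairwise singular Gaussian laws whose mixture is absolutely continuous with respect to the noise. This leaves room for a finer pairwise criterion. Indeed, a Gaussian shift model is entirely determined by its pairwise Hellinger distances, and the general sufficient conditions of Le Cam (1973) and Birgé (1983) for independent observations use only such distances.

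Our first result is that no pairwise criterion can be both necessary and sufficient, even for Poisson observations whose intensities differ between parameter values by an arbitrarily small percentage. The criterion may use the full law of the likelihood ratio process of every pair.

Our second result measures exactly what is gained by using $k$ values at a time. Multiply all intensities of a Poisson model by an exposure $s$, and consider the critical exposure at which consistency begins. If intensity ratios are at most $R$, triples determine this exposure within the factor $(R+1)^2/4R$. We find the best factor for every $k\ge3$ and construct models that attain it. Finally, we show that no fixed $k$ suffices when the ratios are unbounded, or when the observations are of diffusion type with feedback. To our knowledge these results are new.

Several tools are borrowed.

- The comparison of risks is modelled on the "less noisy" order of Körner and Marton (1977) and its $\chi^2$ characterization by Makur and Polyanskiy (2018). For Poisson channels see Kim et al. (2016) and Shende and Wagner (2017).
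- The use of polynomial approximation and moment matching follows Lepski et al. (1999) and Wu and Yang (2019).
- Hiding one digit of the parameter behind the next is the randomization device of Wyner (1975) and Csiszár and Körner (1978). We analyze it by the covering argument of Han and Verdú (1993).
- The example for pairs uses the reflection of zeros familiar from phase retrieval (Walther 1963).

## 2. PRELIMINARIES

Let $\beta$ be a random variable in $I=[0,1)$ with prior distribution $\mu$. A *model* is a measurable family $(P^x)_{x\in I}$ of laws of an observation process $\xi$, where $P^x$ is the law given $\beta=x$. Let $\bar{\mathcal H}_t$ be the σ-algebra of the observations up to time $t$. The restrictions $P^x_t$ to $\bar{\mathcal H}_t$ are assumed equivalent for each finite $t$. Put

$$Z^{xy}_t=\frac{dP^x_t}{dP^y_t},\qquad \bar\beta_t=E(\beta\mid\bar{\mathcal H}_t),\qquad P^A=\frac1{\mu(A)}\int_AP^x\,\mu(dx).$$

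**Definition 1.** The model is *consistent* for $\mu$ if $\bar\beta_t\to\beta$ a.s. It is *completely inconsistent* if the measures $P^A$ with $\mu(A)>0$ are all equivalent on $\bar{\mathcal H}_\infty$.

By Lévy's theorem, consistency means that $\beta$ is a.s. a function of the observations, or equivalently that $E(\beta-\bar\beta_t)^2\to0$. Since $dP^A/dP^I=P(\beta\in A\mid\bar{\mathcal H}_\infty)/\mu(A)$, complete inconsistency means that each set of positive prior probability a.s. keeps a positive limiting posterior probability.

**Definition 2.** Two models are *$k$-equivalent* if, for all $x_1,\dots,x_k\in I$, not necessarily distinct, the process

$$\big(Z^{x_2x_1}_t,\dots,Z^{x_kx_1}_t\big)_{t\ge0}$$

has the same law under $P^{x_1}$ in both models.

Thus the restrictions of the two models to any $k$ parameter values are, at every time, equivalent experiments in the usual sense (Torgersen 1991). Since $P^x\perp P^y$ exactly when $Z^{yx}_t\to0$ $P^x$-a.s., 2-equivalent models have the same singular pairs.

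We mainly use marked Poisson processes. Let $S=(0,\infty)\times\mathcal E$, where $\mathcal E$ is a standard Borel space of marks, and let $S_t=(0,t]\times\mathcal E$. A *Poisson model* is given by a measure $m(dt,de)=dt\,m_t(de)$ and a positive Borel function $\lambda_x(z)$ on $I\times S$. On each $S_t$ we require the $\lambda_x$ to be integrable and the ratios $\lambda_x/\lambda_y$ to be uniformly bounded. The *contrast* of the model is

$$\sup\{\lambda_x(z)/\lambda_y(z):\ x,y\in I,\ z\in S\}\in[1,\infty].$$

At *exposure* $s>0$, the law $P^x$ is that of a Poisson process with mean measure $s\lambda_x\,dm$. Then

$$Z^{xy}_t=\exp\Big(-s\int_{S_t}(\lambda_x-\lambda_y)\,dm\Big)\prod_{z\in\xi\cap S_t}\frac{\lambda_x(z)}{\lambda_y(z)}.\tag{1}$$

Write $\Delta(s,t)=E(\beta-\bar\beta_t)^2$ for the risk. It is nonincreasing in $s$, because a smaller exposure can be simulated by thinning.

**Definition 3.** The *critical exposure* $s_*\in[0,\infty]$ is the infimum of the exposures at which the model is consistent for $\mu$.

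For a denumerable prior, Theorem 4 of Yashin (1983) gives $s_*=0$ if $\int_S(\sqrt{\lambda_x}-\sqrt{\lambda_y})^2dm=\infty$ for all distinct atoms $x,y$, and $s_*=\infty$ otherwise.

A function $\phi$ on $(0,\infty)^k$ will be called *homogeneous* if $\phi(r\ell)=r\phi(\ell)$ for all $r>0$.

**Lemma 1.** Two Poisson models, taken at the same exposure, are $k$-equivalent if and only if they give the same values to all the integrals

$$\int_{S_t}\phi(\lambda_{x_1},\dots,\lambda_{x_k})\,dm,\tag{2}$$

where $\phi\ge0$ is Borel, homogeneous, and zero on the diagonal. In particular, $k$-equivalence does not depend on the exposure.

*Proof.* Record each jump of the process in Definition 2 by its time and by the vector of factors by which the coordinates are multiplied. Under $P^{x_1}$ these records form a Poisson process with mean measure $s\nu$, where

$$\nu((0,t]\times B)=\int_{S_t}\lambda_{x_1}\,1_B\Big(\frac{\lambda_{x_2}}{\lambda_{x_1}},\dots,\frac{\lambda_{x_k}}{\lambda_{x_1}}\Big)dm,\qquad (1,\dots,1)\notin B.$$

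Hence the law of the process determines $\nu$. Conversely, $\nu$ determines both the law of the jumps and the exponential factors in (1). Finally, (2) is the integral of $\phi(1,\cdot)$ with respect to $\nu$ up to time $t$, so knowing all the integrals (2) is the same as knowing $\nu$. ∎

The Hellinger processes of a Poisson model have the form (2) with $k=2$. They therefore coincide in 2-equivalent Poisson models, for every pair and at every time.

## 3. THE STRONG CONSISTENCY PROPERTY OF $k$-EQUIVALENT MODELS

Objects belonging to the second of two models carry a prime.

**Theorem 1.** For every $R>1$ there are two 2-equivalent Poisson models of contrast at most $R$ such that, at every exposure:

(a) the laws $P^x$, $x\in I$, are pairwise singular in both models;

(b) for the uniform prior, the first model is consistent and the second is completely inconsistent.

A third parameter value changes the situation. For $k\ge2$ put $d=k-1$, and let $T_d$ be the Chebyshev polynomial, $T_d(\cos\theta)=\cos d\theta$. Let $\varphi=0$ if $k$ is odd and $\varphi=\pi/d$ if $k$ is even. Define

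$$c_k(R)=\frac{\Theta+1}{\Theta-1},\qquad \Theta=T_d\bigg(\frac{\sqrt{R^2+2R\cos\varphi+1}}{R-1}\bigg).\tag{3}$$

Then $c_2(R)=\infty$, in agreement with Theorem 1, and $c_3(R)=(R+1)^2/4R$.

**Theorem 2.** Let $k\ge3$ and $R>1$. If two Poisson models of contrast at most $R$ are $k$-equivalent, then for every prior and all $s,t>0$

$$\Delta'\big(c_k(R)\,s,\ t\big)\le\Delta(s,t).$$

Consequently $s'_*\le c_k(R)\,s_*$.

**Theorem 3.** For every $k\ge3$ and $R>1$ there are two $k$-equivalent Poisson models of contrast at most $R$ such that, for the uniform prior,

$$s_*=1,\qquad s'_*=c_k(R).$$

Each model is completely inconsistent below its critical exposure.

Formula (3) may also be written as

$$c_k(R)=\coth^2\Big(\frac{k-1}{2}\operatorname{arsinh}\frac{2\sqrt R\cos(\varphi/2)}{R-1}\Big).\tag{4}$$

So no finite $k$ determines the critical exposure, but for fixed $R$ the factor tends to 1 geometrically in $k$. As $R\to\infty$, the factor remains bounded if and only if $k/\sqrt R$ stays away from zero.

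Theorem 2 is proved in Section 5, and Theorems 1 and 3 in Section 7. The upper and lower bounds rest on the same polynomial.

## 4. SOME PROPERTIES OF AN EXTREMAL POLYNOMIAL

In this section and the next, $k\ge3$, $d=k-1$ and $c=c_k(R)$.

**Lemma 2.** There is a polynomial $f$ of degree $d$ with

$$f(0)=0,\qquad f(1)=f(R),\qquad 1\le f\le c\ \text{ on }[1,R].\tag{5}$$

There are also points $1=u_0<\dots<u_d=R$ and nonzero numbers $w_i$ of sign $(-1)^i$ with the following properties.

(a) $\sum_iw_i\,q(u_i)=0$ for every polynomial $q$ of degree at most $k-2$.

(b) If $k$ is odd, then $u_{d-i}=R+1-u_i$, $w_{d-i}=w_i$, and

$$\sum_{i\text{ even}}\frac{|w_i|}{u_i}=c\sum_{i\text{ odd}}\frac{|w_i|}{u_i}.\tag{6}$$

(c) If $k$ is even, then $w_d=-Rw_0$, and (6) holds with the indices $0$ and $d$ omitted.

*Proof.* Let $\theta$ be the polar angle of the vector $(R+\cos\varphi,\sin\varphi)$, and let $\theta'=\varphi-\theta$. Then

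$$R\cos\theta+\cos\theta'=\sqrt{R^2+2R\cos\varphi+1},\qquad R\sin\theta=\sin\theta'.$$

Both angles are zero for odd $k$, and both lie in $(0,\pi/d)$ for even $k$. Let $v$ be the affine function with $v(1)=\cos\theta$ and $v(R)=-\cos\theta'$. Then $T_d(v(0))=\Theta>1$. Put

$$f(u)=\frac{\Theta-T_d(v(u))}{\Theta-1}.$$

Clearly $f(0)=0$, and $1\le f\le c$ on $[1,R]$. For odd $k$, $T_d(v(1))=T_d(v(R))=1$. For even $k$, $T_d(v(R))=-\cos d\theta'=\cos d\theta=T_d(v(1))$. This proves (5).

For $0<i<d$ define $u_i\in(1,R)$ by $v(u_i)=\cos(i\pi/d)$. For $0\le i\le d$ put $w_i=\prod_{j\ne i}(u_j-u_i)^{-1}$. Up to sign, the sum in (a) is a divided difference of order $d$, which proves (a). Taking $q(u)=f(u)/u$ gives

$$\sum_{i=0}^d w_i\,f(u_i)/u_i=0.\tag{7}$$

For $0<i<d$, the value $f(u_i)$ is $1$ when $i$ is even and $c$ when $i$ is odd. If $k$ is odd, this holds for $i=0,d$ as well, and the nodes are symmetric. This gives (b).

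Let $k$ be even. The interior nodes are the zeros of $T_d'(v(u))$, and $T'_d$ is an even function. Therefore

$$\frac{w_d}{w_0}=-\frac{T_d'(v(1))}{T_d'(v(R))}=-\frac{\sin d\theta}{\sin\theta}\cdot\frac{\sin\theta'}{\sin d\theta'}=-R.$$

The two end terms of (7) cancel, and (c) follows. ∎

By Lemma 1, $k$-equivalence controls only homogeneous expressions in the intensities. We therefore need a version of $f$ that is invariant under changes of scale. For a positive random variable $\ell$, put

$$p_\ell=E\ell\cdot E\ell^{-1},\qquad q_\ell=(E\ell)^2\,E\ell^{-2}.$$

**Lemma 3.** There is a polynomial $\Psi(p,q)$, whose monomials $p^iq^j$ all satisfy $0<2i+3j\le d$, such that

$$1\le\Psi(p_\ell,q_\ell)\le c$$

whenever $\ell$ takes its values in an interval $[a,Ra]$ with $a>0$.

*Proof.* Consider the polynomials

$$p(u)=\frac{u(R+1-u)}R,\qquad y(u)=\frac{R+1}R\,u\,\big(p(u)-1\big).$$

Both vanish at $0$, and each takes equal values at $1$ and $R$. The products $p^i$ and $p^iy$ have degrees $2i$ and $2i+3$, so they realize every degree except 1. Reducing $f$ by them leaves a multiple of $u$ with equal values at $1$ and $R$, which must be zero. Hence

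$$f=f_1(p)+f_2(p)\,y,$$

where $f_1(0)=0$, $2\deg f_1\le d$, and either $f_2=0$ or $2\deg f_2+3\le d$. Put

$$\Psi(p,q)=f_1(p)+f_2(p)(q-p).$$

Its monomials are as required. If $\ell$ is a.s. constant, then $\Psi(p_\ell,q_\ell)=f(1)\in[1,c]$.

Otherwise, consider $X=E\ell/\ell$ under the probability with density $\ell/E\ell$. Its first three moments are $1$, $p_\ell$, $q_\ell$, and $p_\ell>1$. The monic quadratic in $X$ that is orthogonal to $1$ and $X$ is

$$X^2-\Sigma X+(\Sigma-p_\ell),\qquad\text{where}\quad q_\ell-p_\ell=\Sigma\,(p_\ell-1).$$

Its zeros are the eigenvalues of multiplication by $X$, compressed to the span of $1$ and $X$. They therefore lie in every closed interval carrying $X$, so they are positive and their ratio is at most $R$. Comparing their sum with their product gives

$$\Sigma^2\le\frac{(R+1)^2}R\,(\Sigma-p_\ell).$$

With $u=R\Sigma/(R+1)$, this inequality reads $p_\ell\le p(u)$. Since $p$ is a concave quadratic and $p(1)=p(R)=1<p_\ell$, the equation $p(\cdot)=p_\ell$ has roots $u_\pm$ with $1<u_-\le u\le u_+<R$. The number

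$$q_\ell-p_\ell=\frac{R+1}R\,u\,(p_\ell-1)$$

lies between $y(u_-)$ and $y(u_+)$. As $\Psi$ is affine in $q$, the value $\Psi(p_\ell,q_\ell)$ lies between $f(u_-)$ and $f(u_+)$. Now apply (5). ∎

For $k=3$ we have $\Psi=p$, and Lemma 3 is the classical inequality of Kantorovich.

## 5. COMPARISON OF THE BAYESIAN RISKS

Fix $t$ and two models satisfying the assumptions of Theorem 2. Replacing $m$ by $\lambda_0m$ and $\lambda_x$ by $\lambda_x/\lambda_0$, we may assume that $m(S_t)<\infty$ and $1/R\le\lambda_x\le R$. We do the same in the second model.

For a probability measure $\rho$ on $I$, let $\rho(\cdot)$ denote integration in the parameter. Put $g(x)=x-\int y\,\rho(dy)$ and

$$J(\rho)=\int_{S_t}\frac{\rho(g\lambda)^2}{\rho(\lambda)}\,dm .$$

**Lemma 4.** $J(\rho)\le c\,J'(\rho)$ for every $\rho$.

*Proof.* Define

$$\tilde J(\rho)=\int_{S_t}\frac{\rho(g\lambda)^2}{\rho(\lambda)}\,\Psi\big(\rho(\lambda)\rho(\lambda^{-1}),\ \rho(\lambda)^2\rho(\lambda^{-2})\big)\,dm .$$

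By Lemma 3, $J\le\tilde J$ and $\tilde J'\le cJ'$. It remains to show that $\tilde J=\tilde J'$.

A monomial $p^iq^j$ of $\Psi$ contributes the integrand

$$\rho(g\lambda)^2\,\rho(\lambda)^{i+2j-1}\,\rho(\lambda^{-1})^i\,\rho(\lambda^{-2})^j,\tag{8}$$

in which $i+2j-1\ge0$. Because $\rho(g)=0$,

$$\rho(g\lambda)^2=-\frac12\iint g(x_1)g(x_2)(\lambda_{x_1}-\lambda_{x_2})^2\rho(dx_1)\rho(dx_2).$$

Write each remaining factor of (8) as an integral over a new variable. Then (8) becomes an integral over $2i+3j+1\le k$ parameter values. Its integrand is $-\frac12g(x_1)g(x_2)$ times a nonnegative function of the corresponding intensities. This function vanishes on the diagonal and has degree

$$2+(i+2j-1)-i-2j=1.$$

All the functions involved are bounded. Fubini's theorem and Lemma 1 show that (8) has the same integral in the two models. ∎

Now observe both models up to time $t$, at exposures $s,s'\ge0$, independently given $\beta$. Let $\rho$ be the resulting posterior distribution, and let $V(s,s')$ be the expected square of the posterior mean.

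**Lemma 5.** The function $V$ is continuously differentiable on $[0,\infty)^2$, and

$$\partial V/\partial s=E\,J(\rho),\qquad \partial V/\partial s'=E\,J'(\rho).$$

*Proof.* Let $\Lambda(x)=\int_{S_t}\lambda_x\,dm$. For observed points $z_1,\dots,z_n$ and $z_1',\dots,z'_{n'}$, put

$$L(x)=\exp\big(-s\Lambda(x)-s'\Lambda'(x)\big)\prod_i\lambda_x(z_i)\prod_j\lambda'_x(z'_j).$$

Then $\rho(dx)=L(x)\mu(dx)/\mu(L)$, and

$$V=\sum_{n,n'\ge0}\frac{s^n s'^{\,n'}}{n!\,n'!}\int\frac{\mu(xL)^2}{\mu(L)}\,dm^{\otimes n}\,dm'^{\,\otimes n'}.$$

The integrals and their first derivatives in $s,s'$ are continuous and bounded by $K^{n+n'+1}$ for a constant $K$. So the series may be differentiated term by term.

Differentiating $s^n$ and shifting the index $n$ contributes

$$E\int_{S_t}\frac{\rho(x\lambda)^2}{\rho(\lambda)}\,dm .$$

Differentiating $L$ contributes

$$E\big[-2\rho(x)\rho(x\Lambda)+\rho(x)^2\rho(\Lambda)\big].$$

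Since $\rho(g\lambda)=\rho(x\lambda)-\rho(x)\rho(\lambda)$, the two contributions add up to $EJ(\rho)$. The derivative in $s'$ is computed in the same way. ∎

*Proof of Theorem 2.* By Lemmas 4 and 5, for $0\le u\le1$,

$$\frac d{du}V\big(s(1-u),\,csu\big)=s\,E\big[cJ'(\rho)-J(\rho)\big]\ge0.$$

Hence

$$\Delta'(cs,t)=E\beta^2-V(0,cs)\le E\beta^2-V(s,0)=\Delta(s,t).$$

Letting $t\to\infty$ gives the assertion about critical exposures. ∎

## 6. OBSERVATION PROCESSES WITH A PRESCRIBED CRITICAL EXPOSURE

The examples are built in stages. Each stage carries information about one digit of $\beta$, scrambled by the next digit, which takes many more values. For an observer who does not know that next digit, essentially only the mean intensities remain.

Let $\mathcal L\subset(0,\infty)$ be a finite set of *levels*. For a signed measure $F$ on $\mathcal L$ write $\langle F\rangle=\sum_\ell\ell\,F(\ell)$.

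**Definition 4.** A *design* $D$ is a nonempty finite list of triples $(\omega_\kappa,F_\kappa,G_\kappa)$, where $\omega_\kappa>0$ and both $F_\kappa+G_\kappa$ and $F_\kappa-G_\kappa$ are probability measures on $\mathcal L$. Its *rate* is

$$C(D)=\sum_\kappa\omega_\kappa\,\psi\big(\langle F_\kappa\rangle,\langle G_\kappa\rangle\big),\qquad \psi(u,g)=\frac12\sum_\pm(u\pm g)\ln\frac{u\pm g}u .$$

The function $\psi$ is positive for $g\ne0$, and for fixed $u$

$$\psi(u,g)=\frac{g^2}{2u}+O(g^4).\tag{9}$$

Let $\sigma_1,\sigma_2,\dots$ be independent fair signs. For $\mathbf a=(a_1,\dots,a_k)\in\mathbb N^k$, define a measure on $\mathcal L^k$ by

$$\Gamma_{\mathbf a}(D)=\sum_\kappa\omega_\kappa\,E\bigotimes_{j=1}^k\big(F_\kappa+\sigma_{a_j}G_\kappa\big).$$

We write $\Gamma\simeq\Gamma'$ if two signed measures on $\mathcal L^k$ give the same integral to every homogeneous function. Two designs are *$k$-matched* if $\Gamma_{\mathbf a}(D)\simeq\Gamma_{\mathbf a}(D')$ for all $\mathbf a$.

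We now build a Poisson model from designs $D_n$, numbers $\alpha_n>0$, and integers $1=M_0<M_1<\cdots$, each dividing the next. The intervals $[i/M_n,(i+1)/M_n)\subset I$ are the *cells of order $n$*. Put $h_n=\ln M_n$. The time axis is divided into consecutive stages, and stage $n\ge1$ has length $\tau_n=\alpha_nh_n$.

A mark in stage $n$ has the form

$$e=\big(\kappa,(\sigma_a),(\ell_b)\big),$$

where $a$ runs over the cells of order $n$ and $b$ over the cells of order $n+1$. Throughout the stage the mark measure is the following measure $m_n$.

- The type $\kappa$ of the design $D_n$ has weight $\omega_\kappa$.
- Given $\kappa$, the $\sigma_a$ are independent fair signs.
- Given $\kappa$ and the signs, the levels $\ell_b$ are independent, and $\ell_b$ has law $F_\kappa+\sigma_aG_\kappa$ when $b\subset a$.

The intensity is $\lambda_x(e)=\ell_b$ for $x\in b$. If all the levels lie in $[1,R]$, the contrast is at most $R$.

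Let $B_n$ be the logarithm of the ratio of the largest to the smallest level of $D_n$. Choose $K_n\ge(1+B_n^2)\sum_\kappa\omega_\kappa\langle F_\kappa\rangle$. With $\tau_0=K_0=0$, we require

$$\tau_n\ge1,\qquad h_n\ge2^n\big(1+\alpha_nK_n+h_{n-1}+\tau_{n-1}K_{n-1}\big).\tag{10}$$

The $M_n$ can be chosen recursively so that (10) holds for two given sequences of designs at once.

**Lemma 6.** If $D_n$ and $D'_n$ are $k$-matched for all $n$, the two models built with the same $\alpha_n$ and $M_n$ are $k$-equivalent.

*Proof.* Fix $x_1,\dots,x_k$ and a stage $n$. Let $b_1,\dots,b_j$, $j\le k$, be the distinct cells of order $n+1$ that contain these points. A homogeneous function of $(\lambda_{x_1},\dots,\lambda_{x_k})$ is a homogeneous function of $(\ell_{b_1},\dots,\ell_{b_j})$. The image of $m_n$ under the latter vector is a marginal of $\Gamma_{\mathbf a}(D_n)$, where $a_1,\dots,a_j$ label the cells of order $n$ containing $b_1,\dots,b_j$. So the integrals (2) agree, and Lemma 1 applies. ∎

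**Lemma 7.** Assume (10), and let $\alpha_nC(D_n)\to\gamma\in[0,\infty]$.

(a) If $s\gamma>1$, there is a measurable function of the observed marks that equals $x$ $P^x$-a.s. for every $x\in I$.

(b) If $s\gamma<1$, the model is completely inconsistent for the uniform prior.

*Proof.* For a mark of stage $n$, put $u=\langle F_\kappa\rangle$ and $u_a=u+\sigma_a\langle G_\kappa\rangle$. Let $P^n_b$, $Q^n_a$ and $Q^n$ be the Poisson laws on this stage with intensities $s\ell_b$, $su_a$ and $su$. Given $\beta\in b$, the stage has law $P^n_b$. The three intensities have the same integral, so for $b\subset a$

$$X^n_b=\frac{dP_b^n}{dQ^n_a}=\prod\frac{\ell_b}{u_a},\qquad Y^n_a=\frac{dQ^n_a}{dQ^n}=\prod\frac{u_a}u,$$

the products being taken over the points of the stage. If the levels are deleted from the marks, $P_b^n$ and $Q^n_a$ become the same law.

Under $Q_a^n$ the Poisson sum $\ln Y^n_a$ has mean $s\alpha_nC(D_n)h_n$ and variance at most $s\alpha_nK_nh_n$. Under $P^n_b$ we have $E|\ln X^n_b|\le s\tau_nK_n$. By (10) and the inequalities of Chebyshev and Markov,

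$$Q_a^n\big(|\ln Y_a^n-s\alpha_nC(D_n)h_n|\ge\varepsilon h_n\big)\le s\,\varepsilon^{-2}2^{-n},\tag{11}$$

$$P_b^{n-1}\big(\ln X_b^{n-1}\ge\varepsilon h_n\big)\le s\,\varepsilon^{-1}2^{-n}.\tag{12}$$

(a) Choose $\varepsilon>0$ with $s\alpha_nC(D_n)\ge1+2\varepsilon$ for large $n$. Accept a cell $a$ of order $n$ if $\ln Y_a^n>(1+\varepsilon)h_n$. Under $P^x$, by (11), the cell $a$ containing $x$ is rejected with probability $O(2^{-n})$.

For any other cell $a'$, the signs $\sigma_{a'}$ of the observed points are independent and fair given the types. Hence $Y^n_{a'}$ has expectation 1. The probability that some wrong cell is accepted is therefore at most

$$M_n\exp(-(1+\varepsilon)h_n)=\exp(-\varepsilon h_n).$$

By the Borel–Cantelli lemma, for all large $n$ the cell containing $x$ is the only one accepted. These cells determine $x$.

(b) Choose $\varepsilon>0$ with $s\alpha_nC(D_n)\le1-4\varepsilon$ for large $n$. Fix a cell $a$ of order $n-1$, and let $b$ range over its $N=M_n/M_{n-1}$ subcells of order $n$. We claim that, in the variation norm and uniformly in $a$,

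$$\Big\|\frac1N\sum_{b\subset a}P_b^{n-1}\otimes Q^n_b-Q_a^{n-1}\otimes Q^n\Big\|=O(2^{-n}).\tag{13}$$

The left side equals $E|N^{-1}\sum_b\zeta_b-1|$, where $\zeta_b=X_b^{n-1}Y^n_b$ and the expectation is under $Q_a^{n-1}\otimes Q^n$. Condition on the times and types of the points in both stages, and on the signs in stage $n-1$. The variable $\zeta_b$ then depends only on the levels $\ell_b$ of stage $n-1$ and the signs $\sigma_b$ of stage $n$. So the $\zeta_b$ are conditionally independent and identically distributed, with conditional mean 1.

Truncate them at $U=\exp((1-2\varepsilon)h_n)$. The variables $\zeta_b1\{\zeta_b\le U\}$ have conditional second moments at most $U$, whence

$$E\Big|\frac1N\sum_b\zeta_b-1\Big|\le\sqrt{U/N}+2E\big[\zeta_b1\{\zeta_b>U\}\big].$$

The first term is $\exp(h_{n-1}/2-\varepsilon h_n)=O(2^{-n})$. The expectation in the second term equals $(P_b^{n-1}\otimes Q_b^n)(\zeta_b>U)$, which is at most

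$$P_b^{n-1}\big(\ln X^{n-1}_b>\varepsilon h_n\big)+Q_b^n\big(\ln Y_b^n>(1-3\varepsilon)h_n\big).$$

This is $O(2^{-n})$ by (11) and (12), and (13) follows.

For a cell $b$ of order $n$, let $P_b^{<n}$ be the law of the first $n-1$ stages, which is the same for all $x\in b$. Define a law for the whole observation process by

$$\Pi_n=\frac1{M_n}\sum_{b\text{ of order }n}P_b^{<n}\otimes Q_b^n\otimes Q^{n+1}\otimes Q^{n+2}\otimes\cdots .$$

By (13), $\|\Pi_n-\Pi_{n-1}\|=O(2^{-n})$, so $\Pi_n$ converges in variation. It agrees with $P^I$ on the first $n-1$ stages, so the limit is $P^I$. Each $\Pi_n$ is absolutely continuous with respect to $Q=\bigotimes_nQ^n$. Consequently $P^A\ll P^I\ll Q$ whenever $\mu(A)>0$.

The density $dP^A/dQ$ is the $Q$-a.s. limit of

$$L_n^A=\frac1{\mu(A)}\int_A\prod_{j\le n}L_j(x)\,dx,$$

where $L_j(x)=dP^j_b/dQ^j$ for $x\in b$. As a function of $x$, each $L_j$ takes finitely many positive values. Altering finitely many stages therefore changes $L_n^A$ by a factor bounded away from $0$ and $\infty$, uniformly in $n$. Thus $\{\liminf_n L_n^A>0\}$ is a tail event. It has positive $Q$-probability, hence probability 1 by Kolmogorov's zero–one law. So every $P^A$ is equivalent to $Q$. ∎

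## 7. EXAMPLES

It remains to find matched designs whose rates are as different as possible. Let $\delta_\ell$ be the unit mass at $\ell$, and put

$$r=\sqrt R,\qquad H=\frac{\delta_R-\delta_1}{R-1},\qquad \Phi_u=\delta_1+(u-1)H.$$

Thus $\langle H\rangle=1$, and for $1\le u\le R$ the measure $\Phi_u$ is the law on $\{1,R\}$ with mean $u$.

**(1) Pairs.** Let $\mathcal L=\{1,r,r^2\}$, and let $F$ be uniform on $\mathcal L$. For small $\varepsilon>0$, let $D$ and $D'$ consist of the single triples $(1,F,G)$ and $(1,F,G')$, where

$$G=\varepsilon\sqrt r\,(\delta_1-2\delta_r+\delta_{r^2}),\qquad G'=\varepsilon\,\big(r\delta_1-(1+r)\delta_r+\delta_{r^2}\big).$$

The measure $\Gamma_{\mathbf a}(D)$ equals $F\otimes F$ if $a_1\ne a_2$, and $F\otimes F+G\otimes G$ if $a_1=a_2$. For homogeneous $\phi$,

$$\int\phi\,d(G\otimes G)=b_0\,\phi(1,1)+\sum_{j=1}^2b_j\big[\phi(1,r^j)+\phi(r^j,1)\big],\qquad b_j=\sum_ir^i\,G(r^i)\,G(r^{i+j}).$$

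For both $G$ and $G'$ one finds

$$b_0=\varepsilon^2r(1+4r+r^2),\qquad b_1=-2\varepsilon^2r(1+r),\qquad b_2=\varepsilon^2r .$$

So the designs are 2-matched. However, $\langle G\rangle=\varepsilon\sqrt r\,(r-1)^2>0$, while $\langle G'\rangle=0$. Hence $C(D)>0$ and $C(D')=0$.

*Proof of Theorem 1.* Use these two designs at every stage, with $\alpha_n=n$. The models are 2-equivalent by Lemma 6. In Lemma 7 we have $\gamma=\infty$ and $\gamma'=0$, which gives (b). By Lemma 7(a), the laws of the first model are pairwise singular. By 2-equivalence, so are those of the second. ∎

**(2) Odd $k\ge3$.** Let $\mathcal L=\{1,R\}$, and take $u_i$, $w_i$ from Lemma 2. For small $\varepsilon>0$, let $\hat u_i$ be the image of $u_i$ under the increasing affine map of $[1,R]$ onto $[1+\varepsilon,R-\varepsilon]$. The design $D$ consists of the triples

$$(|w_i|,\Phi_{\hat u_i},\varepsilon H)\quad\text{for even }i,\qquad (|w_i|,\Phi_{\hat u_i},0)\quad\text{for odd }i.$$

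In $D'$ the roles of even and odd indices are exchanged. Then

$$\Gamma_{\mathbf a}(D)-\Gamma_{\mathbf a}(D')=\sum_iw_i\Big[E\bigotimes_{j=1}^k\big(\Phi_{\hat u_i}+\varepsilon\sigma_{a_j}H\big)-\Phi_{\hat u_i}^{\otimes k}\Big].$$

When the bracket is expanded, the term without $H$ cancels, and the terms with one factor $H$ have expectation zero. What remains is a polynomial in $u_i$ of degree at most $k-2$. By Lemma 2(a),

$$\Gamma_{\mathbf a}(D)=\Gamma_{\mathbf a}(D')\quad\text{for all }\mathbf a.\tag{14}$$

By (9) and (6), $C(D)/C(D')\to c_k(R)$ as $\varepsilon\to0$.

**(3) Even $k\ge4$.** Here the end nodes in Lemma 2(c) must be removed. This is done with a third level, so let $\mathcal L=\{1,r,R\}$.

For a probability measure $F$ and a signed measure $G$ of total mass zero, define the *bracket*

$$[F,G]=G\otimes G\otimes F^{\otimes(k-2)}.$$

Assign to a term $\omega[F,G]$, with $\omega$ real, the *cost* $|\omega|\langle G\rangle^2/(2\langle F\rangle)$. In a finite combination of such terms, the *positive cost* is the total cost of the terms with $\omega>0$, and the *negative cost* is that of the terms with $\omega<0$. Call a signed measure $\Gamma$ *negligible* if there are combinations $\Gamma_1\simeq\Gamma$ of arbitrarily small total cost. The negligible measures form a linear space.

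*Step 1. The measure $[\delta_1,H]-R[\delta_R,H]$ is negligible.* Given $G$, let $g=\langle G\rangle$ and $G_0=G-gH$, so that $\langle G_0\rangle=0$. For every $\varepsilon>0$,

$$[F,G]-g^2[F,H]=[F,G_0]+\frac g{2\varepsilon}\big([F,G_0+\varepsilon H]-[F,G_0-\varepsilon H]\big).\tag{15}$$

The right side has cost $O(\varepsilon)$, so the left side is negligible.

Next, multiplying all $k$ coordinates by $r$ shows that

$$[\delta_{r\ell},\delta_R-\delta_r]\simeq r\,[\delta_\ell,\delta_r-\delta_1],\qquad \ell\in\{1,r\}.$$

Apply (15) to both sides and divide by $r(r-1)^2$. It follows that $r[\delta_{r\ell},H]-[\delta_\ell,H]$ is negligible for $\ell=1$ and $\ell=r$. Adding the first of these measures to $r$ times the second proves the assertion.

*Step 2. A relation with the required costs.* The measure $[\Phi_u,H]$ is a polynomial in $u$ of degree at most $k-2$. By Lemma 2(a),

$$\sum_{i=0}^dw_i\,[\Phi_{u_i},H]=0.$$

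Since $w_d=-Rw_0$, the sum of the two end terms is negligible by Step 1. Replace it by a combination of small cost. The interior terms have costs $|w_i|/(2u_i)$. By Lemma 2(c), we obtain relations

$$\sum_j\omega_j[F_j,G_j]\simeq0\tag{16}$$

in which the ratio of the positive to the negative cost is arbitrarily close to $c_k(R)$. Fix one such relation.

*Step 3. The $F_j$ may be taken strictly positive.* Let $F^*$ be uniform on $\mathcal L$. The measure $[(1-t)F_j+tF^*,G_j]$ is a polynomial in $t$ of degree at most $k-2$. Express its value at $t=0$ by Lagrange interpolation from the node $\varepsilon$ and $k-2$ fixed nodes in $(0,1]$. As $\varepsilon\downarrow0$, the coefficient of the first node tends to 1 and the others tend to 0. This substitution preserves (16) and changes the two costs arbitrarily little.

*Step 4. Passage to designs.* For each $j$ and $\mathbf a$, the measure

$$\Gamma_{j,\mathbf a}(y)=E\bigotimes_{i=1}^k\big(F_j+\sqrt y\,\sigma_{a_i}G_j\big)$$

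is a polynomial in $y$ of degree at most $k$, because odd powers of $\sqrt y$ have expectation zero. Its derivative at $y=0$ is a sum over the pairs $i<i'$ with $a_i=a_{i'}$. The summand is $[F_j,G_j]$ with the two factors $G_j$ moved to the positions $i,i'$. Permutations of coordinates preserve the relation $\simeq$, so (16) gives

$$\sum_j\omega_j\,\frac{d\Gamma_{j,\mathbf a}}{dy}(0)\simeq0\quad\text{for all }\mathbf a.$$

Take nodes $y_0=0$, $y_1=\varepsilon$, and fixed distinct positive $y_2,\dots,y_k$. Choose them so small that every $F_j\pm\sqrt{y_l}\,G_j$ is a probability measure. Lagrange interpolation gives coefficients $\chi_l$ with $q'(0)=\sum_l\chi_l\,q(y_l)$ for all polynomials $q$ of degree at most $k$. As $\varepsilon\downarrow0$, we have $\varepsilon\chi_1\to1$ and $\chi_l=O(\varepsilon)$ for $l\ge2$.

Place the triple $(|\omega_j\chi_l|,F_j,\sqrt{y_l}\,G_j)$ in $D$ if $\omega_j\chi_l>0$, and in $D'$ if $\omega_j\chi_l<0$. By the last display, these designs are $k$-matched. The triples with $l=0$ have rate zero, and those with $l\ge2$ have rate $O(\varepsilon)$. By (9), the rate of the triple with $l=1$ tends to the cost of the $j$th term of (16). So $C(D)$ and $C(D')$ tend to the positive and negative costs of (16). Thus $C(D)/C(D')$ can be made arbitrarily close to $c_k(R)$.

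*Proof of Theorem 3.* By Example (2) or (3), there are $k$-matched designs $D_n,D'_n$ with levels in $[1,R]$ and positive rates such that $C(D_n)/C(D_n')\to c_k(R)$. Take $\alpha_n=1/C(D_n)$. The models are $k$-equivalent by Lemma 6, and Lemma 7 applies with $\gamma=1$ and $\gamma'=1/c_k(R)$. ∎

Each stage has only finitely many marks. The list of marks seen up to time $t$ is therefore a time-inhomogeneous Markov jump process with a denumerable state space. So the models of Theorems 1 and 3 are of the types treated in Examples (2) and (4) of Yashin (1983).

## 8. UNBOUNDED CONTRAST AND DIFFUSION-TYPE OBSERVATIONS

A *diffusion-type model* has the form

$$d\xi_t=A(\beta,t,\xi)\,dt+dW_t,\qquad \xi_0=0,$$

where $W$ is a Wiener process independent of $\beta$ and $A$ is nonanticipating. If $A$ does not depend on $\xi$, the log-likelihood ratios are Gaussian, and polarization shows that 2-equivalence implies $k$-equivalence for all $k$. The next theorem shows that feedback changes this, and that a bound on the contrast is indispensable in Theorem 2.

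**Theorem 4.** Let $k\ge2$ and let the prior be uniform.

(a) There are two $k$-equivalent Poisson models, of unbounded contrast, such that at every exposure the first is consistent and the second is completely inconsistent.

(b) There are two $k$-equivalent diffusion-type models with drifts in $\{-1,0,1\}$ such that the first is consistent and the second is completely inconsistent. The second remains so if any finite number of paths, independent given $\beta$, is observed.

In all four models the laws $P^x$ are pairwise singular.

*Proof.* Increasing $k$ only strengthens the assertion, so let $k\ge3$ be odd.

(a) Put $R_n=n+1$. By (4), $c_k(R_n)\to\infty$. Example (2) gives designs on $\{1,R_n\}$ with positive rates and $C(D_n)/C(D_n')\to\infty$. Take $\alpha_n=(C(D_n)C(D'_n))^{-1/2}$. Then $\gamma=\infty$ and $\gamma'=0$, and Lemmas 6 and 7 apply.

(b) We reproduce the models of part (a), at exposure 1, inside a diffusion. For a mark $e$ of stage $n$, obtain $\bar e$ by replacing the type $i$ by $d-i$, reversing all signs, and exchanging the levels $1$ and $R_n$. By Lemma 2(b) this involution preserves $m_n$, and

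$$\lambda_x(e)+\lambda_x(\bar e)=R_n+1 .$$

The total mass $|m_n|=\sum_i|w_i|$ is the same in both models. Put $\hat m_n=m_n/|m_n|$. Stage $n$ contains a Poisson number of points with mean $\tau_n|m_n|(R_n+1)/2$. Their marks are independent, with law

$$\frac{2\lambda_x(e)}{R_n+1}\,\hat m_n(e).\tag{17}$$

Stage $n$ of the diffusion begins with a unit interval of zero drift. A fixed Borel function turns the increment of $\xi$ over this interval into a Poisson number, with the above mean, of independent *proposals* with law $\hat m_n$.

Each proposal $e$ in turn is followed by a *run*. During the run the drift is $+1$ if $\lambda_x(e)=R_n$ and $-1$ if $\lambda_x(e)=1$. The run ends when $\xi$ has moved by $\pm\frac12\ln R_n$. Its *output* is $e$ if the move is upward and $\bar e$ otherwise. The next stage starts after the last run.

The drift is constant between successive stopping times, so the equation is solved piece by piece. Each stage has a.s. finite length, at least 1. Since the drift is bounded, the laws are locally equivalent by Girsanov's theorem.

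By the exit formula for Brownian motion with drift, a run ends upward with probability $\lambda_x(e)/(R_n+1)$. Hence the outputs are independent with law (17). A run of duration $\vartheta$ with output $e^*$ multiplies the density with respect to Wiener measure by

$$\lambda_x(e^*)\,R_n^{-1/2}\exp(-\vartheta/2).$$

At the end of each stage, the posterior density is therefore proportional to the product of $\lambda_x(e^*)$ over all outputs so far. This is also the posterior density in the Poisson model, where the total intensity does not depend on $x$.

By Lévy's theorem, the limiting posteriors of the diffusion-type model and the Poisson model have the same joint law with $\beta$. For $j$ independent paths, the pooled outputs of each stage are distributed as the Poisson marks at exposure $j$, and the same argument applies. The assertions on consistency now follow from (a).

To check $k$-equivalence, fix $x_1,\dots,x_k$. By (14), the vector $(\lambda_{x_1}(e),\dots,\lambda_{x_k}(e))$ attached to a proposal has the same law in both models. So does the number of proposals in each stage. The likelihood ratios are constant on the intervals of zero drift. During a run, their evolution under $P^{x_1}$ is a fixed function of this vector and of a fresh Wiener path. The process in Definition 2 therefore has the same law in both models.

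In both (a) and (b), Lemma 7(a) gives pairwise singularity in the first model, and 2-equivalence carries it to the second. ∎

## 9. CONCLUSION

For a denumerable parameter set and locally equivalent laws, Bayesian consistency is a property of pairs of parameter values. For a parameter in an interval, no necessary and sufficient condition can be based only on the prior and the experiments formed by a fixed number of values. This holds already for Poisson observations of bounded contrast, and for diffusion-type observations with bounded drift and feedback.

For Poisson observations of contrast at most $R$, the loss is known exactly. Pairs cannot distinguish a critical exposure of zero from an infinite one. Sets of $k\ge3$ values determine it within the factor $c_k(R)$, and within no smaller factor.

The intensities and drifts in our examples are step functions of the parameter on bounded time intervals. The results do not exclude pairwise conditions that are merely sufficient, or exact criteria under additional assumptions on how the model depends on the parameter.

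## REFERENCES

Baram, Y., and N.R. Sandell (1978) Consistent estimation on finite parameter sets with application to linear systems identification. *IEEE Trans. Automat. Contr.* 23(3).

Birgé, L. (1983) Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. Verw. Gebiete* 65:181–237.

Csiszár, I., and J. Körner (1978) Broadcast channels with confidential messages. *IEEE Trans. Inform. Theory* 24:339–348.

Doob, J.L. (1949) Application of the theory of martingales. *Le Calcul des Probabilités et ses Applications.* Colloques Internationaux du CNRS 13.

Han, T.S., and S. Verdú (1993) Approximation theory of output statistics. *IEEE Trans. Inform. Theory* 39:752–772.

Kabanov, Yu.M., R.S. Liptser, and A.N. Shiryaev (1978) Absolute continuity and singularity of locally absolutely continuous probability distributions, I. *Mat. Sbornik* 107(149):364–415.

Kahane, J.-P. (1985) Sur le chaos multiplicatif. *Ann. Sci. Math. Québec* 9:105–150.

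Kim, H., B. Nachman, and A. El Gamal (2016) Superposition coding is almost always optimal for the Poisson broadcast channel. *IEEE Trans. Inform. Theory* 62. arXiv:1508.04228.

Körner, J., and K. Marton (1977) Comparison of two noisy channels. *Topics in Information Theory*, 411–423. Amsterdam: North-Holland.

Le Cam, L. (1973) Convergence of estimates under dimensionality restrictions. *Ann. Statist.* 1:38–53.

Lepski, O., A. Nemirovski, and V. Spokoiny (1999) On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113:221–253.

Makur, A., and Y. Polyanskiy (2018) Comparison of channels: criteria for domination by a symmetric channel. *IEEE Trans. Inform. Theory* 64. arXiv:1609.06877.

Mauldin, R.D., D. Preiss, and H. von Weizsäcker (1983) Orthogonal transition kernels. *Ann. Probab.* 11:970–988.

Shamov, A. (2016) On Gaussian multiplicative chaos. *J. Funct. Anal.* 270:3224–3261.

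Shende, N.V., and A.B. Wagner (2017) The stochastic-calculus approach to multi-receiver Poisson channels. arXiv:1708.04258.

Torgersen, E. (1991) *Comparison of Statistical Experiments.* Cambridge: Cambridge University Press.

Walther, A. (1963) The question of phase retrieval in optics. *Optica Acta* 10:41–49.

Wu, Y., and P. Yang (2019) Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.* 47:857–883.

Wyner, A.D. (1975) The wire-tap channel. *Bell System Tech. J.* 54:1355–1387.

Yashin, A.I. (1981) Consistency of Bayesian parameter estimates (in Russian). *Problemy Peredachi Informatsii* 1:62–72.

Yashin, A.I. (1983) *Bayesian Approach to Parameter Estimation: Convergence Analysis.* WP-83-67. Laxenburg: International Institute for Applied Systems Analysis.
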